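# Effective Dimension in Reinforcement Learning under Censorship: Minimax Regret at Every Observation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with $S$ states, $A$ actions and horizon $H$, when each state and its reward reach the agent only with probability $\lambda$. We determine how the minimax regret depends on $\lambda$ over the whole range $(0,1]$. For $S,A\gtrsim H^3$ and polynomially large $K$, the regret over $K$ episodes is $\tilde\Theta(H\sqrt{d_{\mathrm{eff}}K})$, where
$$d_{\mathrm{eff}}=SAH\Big(1+\frac{(1-\lambda)^2}{\lambda}\min\big\{\sqrt{H/\lambda},\,H\big\}\Big).$$
This formula has two phase transitions. Censorship is free until the loss rate $1-\lambda$ reaches $H^{-1/4}$. The regret then grows as $(1-\lambda)\lambda^{-3/4}$ until $\lambda=1/H$, and as $\lambda^{-1/2}$ afterwards. The upper bound holds for all $S$ and $A$, and allows action-dependent censorship. Its main tool is an exploration design that composes two elliptical potentials of different orders.

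## 1 Introduction

A controller often sees its system through an unreliable channel. Packets are dropped, sensors fail and patients miss appointments. The controller must still act, using the last state it saw and the actions it has taken since. If the dynamics are unknown, it must also learn them from the same incomplete record.

For bandits, Guinet, Amin and Jaillet [1] showed that censorship acts like an increase in dimension: an arm observed with probability $\lambda$ counts as $1/\lambda$ arms. In a Markov decision process (MDP), two further difficulties appear. First, a transition is recorded only when both of its endpoints are seen, which has probability $\lambda^2$. Second, a good policy changes its action when it sees the state. The transitions it relies on while acting blindly may therefore never be recorded, unless the agent pays to explore them. We ask what the effective dimension becomes in this setting.

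### 1.1 Related Work

Without censorship, the minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ [6, 7]. The closest work to ours is that of Chen et al. [2], who studied regret with randomly missing observations. Omitting factors that depend on $\lambda$, they give a bound $\tilde{\mathcal O}(\sqrt{H^3S^2AK})$, and a bound $\tilde{\mathcal O}(H^4\sqrt{SAK})$ when the loss rate is sufficiently small. These results do not determine the optimal dependence on $\lambda$ or its interaction with $H$.

Lee and Jamieson [3] found the minimax regret for *delayed* observations, where every transition is eventually recorded. Planning under intermittent observations is studied in [8]. Action-triggered observations are studied in [9], with a given feature map for action sequences. Our observation model is also single-step revealing in the sense of [4, 5], but the general bounds for that class carry higher powers of $S$ and $1/\lambda$.

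We take two ideas from [1]. One is to analyze censorship through the expected design matrix and summarize it by an effective dimension. The other is the continuous form of the elliptical potential of order $\alpha$, which extends [17]: if $\psi_\alpha'(x)=x^{-\alpha}$, then $\operatorname{Tr}(W^{-\alpha}\dot W)$ is the derivative of $\operatorname{Tr}\psi_\alpha(W)$, for positive semidefinite increments of any rank. We compose the orders $\alpha=1$ and $\alpha=2$. Taken separately, their stationarity conditions are the classical equivalence theorems for D- and A-optimal design [10].

We also use policy elimination [11, 12], variance-weighted regression [13], one-step bias correction [14], an eluder argument [15], total-variance bounds [6], and a union bound over action sequences [2, 3].

### 1.2 Summary of Results

Thm. 3.1 gives the upper bound and Thm. 4.1 the lower bound. Up to logarithmic factors, they yield three regimes.

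| Censorship | Range | Minimax regret divided by $\sqrt{SAK}$ |
|---|---|---|
| Light | $\lambda\ge 1-H^{-1/4}$ | $H^{3/2}$ |
| Moderate | $1/H\le\lambda\le 1-H^{-1/4}$ | $(1-\lambda)H^{7/4}\lambda^{-3/4}$ |
| Heavy | $\lambda\le 1/H$ | $H^2\lambda^{-1/2}$ |

In the light regime, the factor $H^4$ of [2] drops to the uncensored $H^{3/2}$. In the heavy regime, the effective dimension is linear in $1/\lambda$, although transitions are recorded at rate $\lambda^2$.

The results concern the leading term in $K$. The observation rates are known, the lower bound requires $S,A\gtrsim H^3$, and the algorithm is not computationally efficient.

## 2 Problem Setup and Background

**MDP Model:** Each episode starts from a fixed state $s_1$ and lasts $H\ge2$ steps. At step $j$, action $a$ has a known reward vector $r_{j,a}\in[0,1]^S$ and an unknown $S\times S$ transition matrix $P_{j,a}$.

**Information Structure:** Before choosing $a_j$, the agent sees a bit $x_j$. It sees $s_j$, and hence the reward, only if $x_j=1$. We set $x_1=1$. For $j\ge2$, given the past and $s_j$, the bit $x_j$ is Bernoulli with parameter $\lambda_j\in[\lambda,1]$, a known function of $j$ and $a_{j-1}$. Censorship is *uniform* if $\lambda_j\equiv\lambda$.

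**Policies:** A *plan* assigns to each pair $(h,s)$ an action sequence, executed from an observation of $s_h=s$ until the next observation. For a kernel $M$, let $V^{M,\pi}_h(s)$ be the value of plan $\pi$ after observing $s_h=s$, and let $J^M(\pi)=V_1^{M,\pi}(s_1)$.

A missing observation says nothing about the state. By backward induction, some plan is therefore optimal, among all policies based on the observations, from every $(h,s)$. We call such a plan *optimal for $M$* and denote its value by $V^M$.

**Performance Criterion:** If $\pi_k$ is the policy used in episode $k$, the regret is
$$R(K)=\sum_{k=1}^K\big(V_1^P(s_1)-J^P(\pi_k)\big).$$

### 2.1 Notations

Let $d=SAH$, $\eta=1-\lambda$, $\bar\ell=\min\{H,1/\lambda\}$ and $\iota=\log(2SAHK/\lambda)$. The letters $c,C$ denote positive universal constants, and $\mathsf p$ denotes a quantity of the form $C(SAH\iota/\lambda)^C$. All three may change from line to line. Distributions are row vectors, and $\mathbf e_s$ is the point mass at $s$.

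The *cell* at step $j$ is $z_j=(h,s_h,a_h,\dots,a_j)$, where $h\le j$ is the last observation time. It is *fresh* if $h=j$. Under kernel $M$, the laws of $s_j$ and $s_{j+1}$ given $z_j=z$ are
$$b^M_z=\mathbf e_{s_h}M_{h,a_h}\cdots M_{j-1,a_{j-1}},\qquad \bar b^M_z=b^M_zM_{j,a_j}.$$
A fixed plan has at most $SH$ possible cells per step. We write $\mathbb P^{M,\pi}$ and $\mathbb E^{M,\pi}$ for the law of an episode, and replace $\pi$ by $\mu$ when the plan is drawn from a distribution $\mu$.

## 3 Learning under Censorship

### 3.1 Effective Dimension and Regret Bounds

Define the effective dimension
$$d_{\mathrm{eff}}\triangleq d\Big(1+\frac{\eta^2}{\lambda}\sqrt{H\bar\ell}\Big).$$
The uncensored regret is of order $H\sqrt{dK}$. Our main result replaces $d$ by $d_{\mathrm{eff}}$.

**Theorem 3.1.** *For every MDP and all observation rates in $[\lambda,1]$, Algorithm 1 satisfies*
$$\mathbb E[R(K)]\le C\iota H\sqrt{d_{\mathrm{eff}}K}+\mathsf p\,K^{1/3}.$$

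> **Algorithm 1.** Run the pilot of Lemma 3.2 with $\zeta=K^{-1/6}$ to obtain a set of kernels $\mathcal C$. Let $\Pi$ be the set of plans that are optimal for some kernel in $\mathcal C$. With $T=\lceil Cd\iota\rceil$, repeat for $N=T,2T,4T,\dots$:
> 1. Calibrate a reference kernel $M$ (Lemma 3.3).
> 2. Compute a design $\mu$ on $\Pi$ (Prop. 3.4).
> 3. Play $N$ plans drawn independently from $\mu$ and compute $\hat J$ (Prop. 3.5).
> 4. Remove from $\Pi$ every $\pi$ with $\hat J(\pi)<\max_{\Pi}\hat J-2\,\mathrm{err}_N$.

Below, "with high probability" means with conditional probability at least $1-K^{-2}$, given that the earlier steps succeeded. If a step fails and the algorithm becomes undefined, it plays arbitrarily.

### 3.2 Transient Regime and Calibration

Only the pilot deliberately collects consecutive observations. For a set $\mathcal C$ of kernels, let $q_j(s)$ be the largest probability of $s_j=s$ over all kernels in $\mathcal C$ and all policies based on the observations.

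**Lemma 3.2.** *Let $\zeta\in(0,1]$. With high probability, $\mathsf p/\zeta^2$ episodes suffice to construct a set $\mathcal C\ni P$, which is a product of closed sets over the rows $(j,s,a)$, such that*
$$\sqrt{q_j(s)}\,\|M_{j,a}(s,\cdot)-M'_{j,a}(s,\cdot)\|_1\le\zeta\quad\text{for all }M,M'\in\mathcal C\text{ and all }j,s,a.\tag{1}$$

States with $q_j(s)=0$ are never visited under any kernel in $\mathcal C$, and we omit them from sums and maxima. Observable quantities can be learned more accurately than (1), without leaving $\Pi$. Define the pseudometric
$$\operatorname{dist}_\pi(M,M')=\max_{j,y}\frac{\sum_z\big|(\mathbb P^{M,\pi}-\mathbb P^{M',\pi})(z_j=z,\ s_{j+1}=y)\big|}{\sqrt{q_{j+1}(y)}}.$$

**Lemma 3.3.** *Let $T\le N\le K$. With high probability, at most $N$ episodes of plans in $\Pi$ suffice to find $M\in\mathcal C$ with $\operatorname{dist}_\pi(P,M)\le\varepsilon=\mathsf p/\sqrt N$ for all $\pi\in\Pi$.*

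Neither estimate attains the rate of Thm. 3.1. However, the bias of our final estimator involves only the product $\varepsilon\zeta$ of their errors.

### 3.3 Censored Potentials of Orders One and Two

Fix $M$ and $\Pi$, and drop the superscript $M$ from $b$, $\bar b$ and $V$. To first order, $J^P-J^M$ is a sum of terms $b_z(P-M)_{j,a}\,g$. We estimate each term by regression across the cells with the same step and last action.

Let $\mathcal Z$ be the set of cells of step $j<H$ that have positive probability under $(M,\pi)$ for some $\pi\in\Pi$. To limit the influence of rare cells, set
$$\kappa^\pi(z)=\min\{1,\ SH^3\,\mathbb P^{M,\pi}(z_j=z)\}.$$

**Proposition 3.4.** *There are a distribution $\mu$ on $\Pi$ and numbers $u_z\ge0$, $z\in\mathcal Z$, such that*
$$\mathbb E^{M,\pi}\sum_{j<H}\kappa^\pi(z_j)\,u_{z_j}\le 11d\quad\text{for all }\pi\in\Pi,\tag{2}$$
*and the following holds. Let $z\in\mathcal Z$ have step $j$ and last action $a$, let $g\in[0,H]^S$, and put $\sigma^2=H+\operatorname{Var}_{\bar b_z}(g)$. There is a function $f=f(\pi,z_j)\in\mathbb R^S$, vanishing unless $a_j=a$, with:*

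- *(a) $\mathbb E^{M,\mu}[b_{z_j}\Delta f]=b_z\Delta g$ for every matrix $\Delta$ with zero row sums;*
- *(b) $\|f\|_\infty\le\mathsf p\sqrt{u_z}$ everywhere;*
- *(c) $\mathbb E^{M,\mu}\operatorname{Var}_{\bar b_{z_j}}(f)$ is at most $\sigma^2u_z$ if $z$ is fresh or $g=V_{j+1}$, and at most $H\sigma u_z$ otherwise.*

The last case is the essential one. The function $g$ depends on the blind actions that follow, so it can have small variance in the target cell and large variance in the cells that supply the data. The order-one potential alone gives the factor $H^2$. We run a separate weighted regression for each next state and balance these regressions with an order-two potential. This lowers the factor to $H\sigma$.

### 3.4 Steady State Regime

Cut an episode at its observation times into *segments*. A segment $\gamma$ records its first step $h$, the state $s_h$, and the actions up to step $h'-1$. Here $h'$ is the next observation time, or $H+1$ if there is none. Its length is $\ell_\gamma=h'-h$ and its cells are $\gamma_h,\dots,\gamma_{h'-1}$.

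Write $r_j^\gamma,M_j^\gamma,P_j^\gamma$ for the reward and kernels of its action at step $j$. With $V_{H+1}=0$, define
$$g_{h'}=V_{h'},\qquad g_j=r^\gamma_j+M_j^\gamma g_{j+1},\qquad \theta(\gamma)=\sum_{j\in\gamma}b_{\gamma_j}(P^\gamma_j-M^\gamma_j)\,g_{j+1},$$
where $j\in\gamma$ means $h\le j<\min\{h',H\}$.

We estimate $\theta(\gamma)$ for every segment that has positive probability under $M$ and some plan in $\Pi$. For $j\in\gamma$, let $f_j$ be given by Prop. 3.4 for $(\gamma_j,g_{j+1})$, and let $f_j=0$ otherwise. We suppress the argument $\pi$. In a data episode, let $z^\circ_{j+1}$ be the cell that the plan would enter if $x_{j+1}=0$. Set
$$\xi_{j+1}=\frac{x_{j+1}}{\lambda_{j+1}}\big(\mathbf e_{s_{j+1}}-\bar b_{z_j}\big),\qquad F_j=f_j(z_j)-(1-\lambda_{j+1})M^\gamma_{j+1}f_{j+1}(z^\circ_{j+1}),$$
and $Y_\gamma=\sum_{j<H}\xi_{j+1}F_j$. The second term of $F_j$ removes the error inherited from earlier unobserved transitions. Each summand of $Y_\gamma$ is weighted by a single inverse observation rate.

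Let $\hat\theta(\gamma)$ be the average of $Y_\gamma$ over the $N$ episodes, and let
$$\hat J(\pi)=J^M(\pi)+\mathbb E^{M,\pi}\sum_\gamma\hat\theta(\gamma),$$
where the sum is over the segments of an episode.

**Proposition 3.5.** *With high probability, for all $\pi\in\Pi$,*
$$|\hat J(\pi)-J^P(\pi)|\le \mathrm{err}_N\triangleq C\iota H\sqrt{d_{\mathrm{eff}}/N}+\mathsf p\big(N^{-3/4}+\zeta N^{-1/2}\big).$$

The proofs for this section are in App. A and App. B.

## 4 Optimality of the Effective Dimension

### 4.1 Lower Bound

**Theorem 4.1.** *Let $L=3+\lceil\log_AS\rceil$. Suppose that $S,A\ge CH^3$, $H\ge8L$ and $K\ge C(SAH/\lambda)^C$. Under uniform censorship with any $\lambda\in(0,1]$, every algorithm has, on some MDP,*
$$\mathbb E[R(K)]\ge \frac{c}{L\sqrt{\log H}}\,H\sqrt{d_{\mathrm{eff}}K}.$$

### 4.2 Hidden-Status Models

We describe the instances for $\eta\ge H^{-1/4}$. The notation introduced here is local to this section and App. C.

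Let $Q$ be the smallest power of two with $Q\ge8\eta\sqrt{1+\lambda H}$; then $Q\ge4$. Set
$$n=4\Big\lfloor\frac H{8L}\Big\rfloor,\qquad \nu=\frac1Q,\qquad \delta=\min\Big\{\frac12,\ L\lambda+\frac1n\Big\},\qquad \rho=\delta\nu.$$
Let $\mathcal Y=\mathbb F_Q^r$, where $r$ is minimal with $Q^{r-1}\ge H^2$. Then $|\mathcal Y|\le512H^3$. Let $\chi_w$, $w\in\mathcal Y$, be the additive characters of $\mathcal Y$, which take values $\pm1$.

Let $\mathcal D$ be the family of hyperplanes $\{y:\langle u,y\rangle=1\}$, where the first nonzero coordinate of $u$ is $1$. It has between $H^2$ and $|\mathcal Y|$ members. Under the uniform law they have probability $\nu$ and are pairwise independent. They have no common point, because the equations $y_1=1$, $y_2=1$ and $y_1+y_2=1$ are inconsistent.

The agent is *healthy*, *sick* or *dead*. It starts healthy, and death is absorbing. It goes through $n$ stages of $L$ steps, and then earns $1$ in each of the remaining $H'\ge H/2$ steps if it is alive. With $I=\lfloor (S-1)/(2|\mathcal Y|)\rfloor$, stage $j$ is as follows.

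1. **Address ($L-3$ steps).** The actions spell out a pair $(i,w)\in[I]\times\mathcal Y$. The state stores the status and the address so far.
2. **Hide.** The action is a hyperplane $D\in\mathcal D$, and the next state is $(i,y,v)$. If the agent is healthy, $y$ is uniform outside $D$ and $v=\chi_w(y)$. If it is sick, $y$ is uniform in $D$ and $v$ is an independent uniform sign.
3. **Move.** Of the actions, $|\mathcal Y|$ are *guesses* of $y$. A correct guess leads to a safe state and a wrong one to death. The other actions are *arms*. Arm $a$ leads to $y'\in\mathcal Y$ with probability
$$(1-\rho)\mathbf 1\{y'=y\}+\frac{\rho-\epsilon_j\mathbf 1\{(i,a)=(i^\star,a^\star)\}\,v\chi_{w^\star}(y)\,\psi(y')}{|\mathcal Y|},\qquad \psi=\frac{\mathbf 1_{D^\star}-\nu}{\nu(1-\nu)}.$$
4. **Read.** The action is a hyperplane $D'\in\mathcal D$. If $y'\in D'$, which we call a *hit*, the agent dies with probability $\delta$ and is otherwise sick. From any other $y'$, or from the safe state, it becomes healthy.

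Unused actions duplicate valid ones. Each stage has its own unknown parameter $(i^\star,w^\star,a^\star,D^\star)$ and amplitude $\epsilon_j\in\{0,\epsilon\}$, with $\epsilon\le\rho\nu/2$. Since $\psi$ has mean zero and $|\psi|\le1/\nu$, the kernel is valid. Every step uses at most $S$ states.

Guesses make consecutive observations costly, because an agent that sees $y$ should leave safely. An agent that sees only $y'$ must detect the perturbation against the noise created by its own hidden status. The choice of $\nu$ balances the information available inside and outside $D$.

## 5 Concluding Remarks

A single effective dimension describes the leading regret of tabular reinforcement learning at every observation rate. Unlike its bandit counterpart, it couples the rate with the horizon. We have not determined the optimal transient term, or the exact rate when $S$ or $A$ is small compared with $H$. For action-dependent censorship, our bound uses the smallest rate, and a formula involving each rate separately remains open.

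## A Preliminaries

### A.1 Proof of Lemma 3.2

Let $n(j,s,a)$ count the transitions from $(j,s,a)$ with both endpoints observed. Their next states are independent draws from $P_{j,a}(s,\cdot)$, with empirical law $\hat p$. With $\beta=CS\iota$, the corresponding factor of $\mathcal C$ is
$$\{p:\|\sqrt p-\sqrt{\hat p}\|_2^2\le\beta/n\},$$
or the whole simplex if $n=0$. The method of types gives $\mathbb P(\mathrm{KL}(\hat p\|p)>t)\le(n+1)^Se^{-nt}$ for the true row $p$, and KL dominates this squared Hellinger distance. Hence, with high probability, $P\in\mathcal C$ at all times.

Put $\varrho=\min\{1,\beta/n\}$. Each factor has squared Hellinger diameter at most $4\varrho$ and $\ell_1$ diameter at most $4\sqrt\varrho$.

While some triple has $q_j(s)\varrho(j,s,a)>\zeta^2/16$, take $(M,\pi)$ attaining $q_j(s)$. For each $(i,a')$, play $\lceil256SH^2\beta/(\lambda\zeta)^2\rceil$ episodes that follow $\pi$ before step $i$ and take $a'$ at step $i$. Then update $\mathcal C$. On termination, (1) holds.

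To bound the number of rounds, replace $M$ by $P$ one step at a time. The triangle inequality for the Hellinger distance between trajectory laws gives
$$\sqrt{q_j(s)}\le\sqrt{\mathbb P^{P,\pi}(s_j=s)}+2\sum_{i<j}\sqrt{\mathbb E^{P,\pi}\varrho(i,s_i,a_i)}.$$
Multiplying by $\sqrt{\varrho(j,s,a)}\le1$ shows that some $(i,y,a')$ satisfies
$$\mathbb P^{P,\pi}(s_i=y)\,\varrho(i,y,a')\ge\zeta^2/(64SH^2).$$
The episodes assigned to $(i,a')$ add to this triple a binomial number of records with mean at least $4\max\{\beta,n\}$. By Chernoff's bound, its count $n+1$ at least doubles, except with probability $e^{-\beta/2}$. Counts never exceed $K$, so there are at most $d\log_2(K+1)$ complete rounds. ∎

### A.2 Statement and Proof of Lemma A.1

**Lemma A.1.** *Let $M,M'\in\mathcal C$.*

*(i) Suppose that from $s_i=s$ the agent follows a rule that uses only $s$, its own randomness and the observations after step $i$. Then, for $j\ge i$,*
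$$\sqrt{q_i(s)}\,\mathbb P^M(s_j=y\mid s_i=s)\le\sqrt{q_j(y)}.$$

*(ii) If $\pi$ is optimal for $M'$, then $\sqrt{q_h(s)}\,(V_h^M-V_h^{M,\pi})(s)\le2SH^2\zeta$.*

*Proof.* (i) Call the conditional probability $p$. Before step $i$, use the kernel and policy attaining $q_i(s)$. Afterwards use $M$ and follow the rule as if $s_i=s$. The combined kernel lies in the product set $\mathcal C$, so $q_i(s)p\le q_j(y)$. Conclude with $p\le\sqrt p$.

(ii) For any plan $\pi'$, changing the kernel one step at a time gives
$$|V_h^{M,\pi'}-V_h^{M',\pi'}|(s)\le H\sum_{j,y}\mathbb P^{M,\pi'}(s_j=y\mid s_h=s,x_h=1)\max_a\|(M-M')_{j,a}(y,\cdot)\|_1.$$
By (i) and (1), this is at most $SH^2\zeta/\sqrt{q_h(s)}$. Apply it to $\pi$ and to a plan optimal for $M$. ∎

### A.3 Statement and Proof of Lemma A.2

**Lemma A.2.** *Let $\pi$ be a plan and $M,M'\in\mathcal C$. Put $\varepsilon=\operatorname{dist}_\pi(M,M')$ and*
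$$e_j(y)=q_{j+1}(y)^{-1/2}\,\mathbb E^{M,\pi}\big|[b^M_{z_j}(M-M')_{j,a_j}](y)\big|.$$
*Then:*

- *(i) $\sum_z|(\mathbb P^{M,\pi}-\mathbb P^{M',\pi})(z_j=z,s_j=s)|\le\varepsilon\sqrt{q_j(s)}$;*
- *(ii) $e_j(y)\le2S\varepsilon$;*
- *(iii) $\varepsilon\le\sum_{j,y}e_j(y)$;*
- *(iv) $\mathbb E^{M,\pi}\|\bar b^M_{z_j}-\bar b^{M'}_{z_j}\|_1\le2S\varepsilon$.*

*Proof.* Write $\mathbb D=\mathbb P^{M,\pi}-\mathbb P^{M',\pi}$.

(i) The case $j=1$ is trivial. Otherwise, $(z_j,s_j)$ is obtained from $(z_{j-1},s_j)$ by drawing $x_j$. This operation preserves $s_j$ and does not depend on the kernel.

(ii) For a cell $z$ with last action $a$,
$$\mathbb P^{M,\pi}(z_j=z)\,[b_z^M(M-M')_{j,a}](y)=\mathbb D(z_j=z,s_{j+1}=y)-\sum_s\mathbb D(z_j=z,s_j=s)M'_{j,a}(s,y).$$
Sum absolute values over $z$, and use (i) and Lemma A.1(i).

(iii) The pairs $(z_j,s_{j+1})$ form a Markov chain. Telescope the difference of its two laws, using $M$ before step $j$ and $M'$ after it. The signed measure created at step $j$ has absolute mass $e_j(y)\sqrt{q_{j+1}(y)}$ on $\{s_{j+1}=y\}$. By Lemma A.1(i), this part contributes at most $e_j(y)\sqrt{q_i(y')}$ on $\{s_i=y'\}$ for $i>j$. The lemma applies because the rule can simulate the bit $x_{j+1}$.

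(iv) The expectation is at most twice the $\ell_1$ distance between the two laws of $(z_j,s_{j+1})$, and that distance is at most $S\varepsilon$. ∎

### A.4 Proof of Lemma 3.3

Set $n=\lfloor N/T\rfloor$, $\varepsilon_0=CSH\sqrt{\iota/(\lambda n)}$, $\varepsilon_1=4S\varepsilon_0$ and $\varepsilon=2S^2H^2\sqrt T\varepsilon_1$. Start with $\mathcal M=\mathcal C$.

While some $\pi\in\Pi$ and $M,M'\in\mathcal M$ have $\operatorname{dist}_\pi(M,M')>\varepsilon$, play $\pi$ for $n$ episodes. Estimate each $\mathbb P^{P,\pi}(z_j=z,s_{j+1}=y)$ by its observed frequency divided by $\lambda_{j+1}$, truncated at $q=q_{j+1}(y)$. Remove from $\mathcal M$ every kernel whose probabilities are farther than $\varepsilon_0$ from these estimates, in the norm defining $\operatorname{dist}_\pi$. At the end, return any $M\in\mathcal M$.

By Bernstein's inequality and the truncation, with high probability every estimate has error at most
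$$\min\Big\{q,\ C\sqrt{\frac{q\iota}{\lambda n}}+\frac{C\iota}{\lambda n}\Big\}\le C\sqrt{\frac{q\iota}{\lambda n}}.$$
So $P$ is never removed, and the returned kernel is $\varepsilon$-accurate. It remains to show that there are fewer than $T$ rounds.

In round $t$, one of the two kernels, say $M^t$, has $\operatorname{dist}_{\pi_t}(P,M^t)>\varepsilon/2$. It also has $\operatorname{dist}_{\pi_k}(P,M^t)\le2\varepsilon_0$ for $k<t$. For a triple $(j,z,y)$, define vectors in $\mathbb R^d$, supported on step $j$, by
$$v_t(j,s,a)=\frac{\mathbb P^{P,\pi_t}(z_j=z,s_j=s,a_j=a)}{\sqrt{q_j(s)}},\qquad \vartheta_t(j,s,a)=\sqrt{\frac{q_j(s)}{q_{j+1}(y)}}\,(P-M^t)_{j,a}(s,y).$$
Their entries lie in $[-1,1]$. There are at most $S^2H^2$ triples, so by Lemma A.2(iii) we can choose one with $|\langle v_t,\vartheta_t\rangle|>\sqrt T\varepsilon_1$. By Lemma A.2(ii), $|\langle v_k,\vartheta_t\rangle|\le\varepsilon_1$ for $k<t$.

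Let $W_t=(\varepsilon_1^2/d)\mathbb I_d+\sum_{k\le t}v_kv_k^\top$. For $t\le T$ we have $\vartheta_t^\top W_{t-1}\vartheta_t\le T\varepsilon_1^2$, so $v_t^\top W_{t-1}^{-1}v_t>1$ by Cauchy–Schwarz. The determinant therefore doubles in each round. Reaching round $T$ would give
$$2^T\le(1+Td/\varepsilon_1^2)^d\le(1+dK^2)^d,$$
which is false for $T=\lceil Cd\iota\rceil$. ∎

## B Proof of Sec. 3 – Upper Bound

### B.1 Proof of Prop. 3.4

Let $\phi_z\in\mathbb R^d$ be the column vector containing $b_z$ in the block indexed by the step and last action of $z$. For weights $w\ge0$ on $\mathcal Z$, define
$$W^w(\mu)=\mathbb E^{M,\mu}\sum_{j<H}\kappa^\pi(z_j)w(z_j)\phi_{z_j}\phi_{z_j}^\top,\qquad L^w_z(\mu)=\phi_z^\top W^w(\mu)^{-1}\phi_z.$$
These matrices are block diagonal and linear in $\mu$. Inverses and determinants are taken on the span of $\{\phi_z:w(z)>0\}$, and $w(z)L_z^w=0$ when $w(z)=0$. For a function $X$ on cells, abbreviate $\langle X\rangle_\pi=\mathbb E^{M,\pi}\sum_j\kappa^\pi(z_j)X_{z_j}$.

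**Order one.** Let $\mu^w$ maximize $\log\det W^w$. The derivative along the path from $\mu^w$ to the point mass at $\pi$ is nonpositive. Therefore
$$\langle wL^w(\mu^w)\rangle_\pi\le d\quad\text{for all }\pi\in\Pi.\tag{3}$$
We use this for three weights:
$$w^0\equiv1,\qquad w^1(z)=\mathbf 1\{z\text{ fresh}\},\qquad w^2(z)=\big(H+\operatorname{Var}_{\bar b_z}(V_{j+1})\big)^{-1}.$$
Denote the maximizers by $\mu^0,\mu^1,\mu^2$, and put $W=W^{w^0}(\mu^0)$.

**Order two.** Let $\beta_z(y)=\bar b_z(y)+1/(SH)$. Write $W^y$ and $L^y$ for the quantities associated with the weight $1/\beta_z(y)$. Let $\mu^3$ minimize
$$\Psi(\mu)=\sum_y\operatorname{Tr}\big(W\,W^y(\mu)^{-1}\big).$$
The matrices $\left(\begin{smallmatrix}\beta&1\\1&1/\beta\end{smallmatrix}\right)\otimes\phi\phi^\top$ are positive semidefinite. Averaging them and taking a Schur complement gives
$$W\,W^y(\mu^0)^{-1}W\preceq\mathbb E^{M,\mu^0}\sum_j\kappa^\pi(z_j)\beta_{z_j}(y)\phi_{z_j}\phi_{z_j}^\top.$$
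The right sides sum over $y$ to at most $2W$. Hence $\Psi(\mu^3)\le\Psi(\mu^0)\le2d$.

Differentiating $\Psi$ at $\mu^3$ toward $\pi$ gives
$$\langle B\rangle_\pi\le\Psi(\mu^3)\le2d,\qquad\text{where } B_z=\sum_y\frac{\|W^y(\mu^3)^{-1}\phi_z\|_W^2}{\beta_z(y)}.$$
Define $\Lambda_z(\mu)=\big(\sum_yL_z^y(\mu)^2/\beta_z(y)\big)^{1/2}$. Since $L^y_z\le\|\phi_z\|_{W^{-1}}\|(W^y)^{-1}\phi_z\|_W$, we have $\Lambda_z(\mu^3)\le\|\phi_z\|_{W^{-1}}\sqrt{B_z}$. With (3) and Cauchy–Schwarz, this gives $\langle\Lambda(\mu^3)\rangle_\pi\le\sqrt2\,d$.

**The design.** Take $\mu=(\mu^1+\mu^2+\mu^3)/3$ and evaluate all matrices at $\mu$ from now on. Each quantity $L^w_z$ bounded above increases by a factor of at most $3$. Thus (2) holds for
$$u_z=w^1(z)L_z^{w^1}+w^2(z)L_z^{w^2}+\Lambda_z.$$

**The functions $f$.** For a target $z$ with $w(z)>0$, let
$$c^w(\pi,z')=\kappa^\pi(z')w(z')\,\phi_z^\top(W^w)^{-1}\phi_{z'},$$
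extended by zero outside $\mathcal Z$. It vanishes outside the block of $z$. With the convention $0/0=0$,
$$\mathbb E^{M,\mu}[c^w\,b_{z_j}]=b_z,\qquad \mathbb E^{M,\mu}[(c^w)^2/w(z_j)]\le L_z^w.\tag{4}$$

If $z$ is fresh, take $f=c^{w^1}g$. The matrix $W^{w^1}$ is diagonal, so $c^{w^1}$ is supported on $z'=z$, and (c) follows from (4).

If $z$ is not fresh and $g=V_{j+1}$, take $f=c^{w^2}g$. By (4), the expected variance is at most $L_z^{w^2}\le\sigma^2u_z$.

Otherwise, let $\tilde g=g-\bar b_zg$ and take $f(y)=c^y\tilde g(y)$, where $c^y$ uses the weight $1/\beta(y)$. Since $|\tilde g|\le H$ and $\sum_y\tilde g(y)^2\beta_z(y)\le\sigma^2$,
$$\mathbb E^{M,\mu}\operatorname{Var}_{\bar b_{z_j}}(f)\le\sum_y\tilde g(y)^2L_z^y\le\Big(\sum_y\tilde g(y)^4\beta_z(y)\Big)^{1/2}\Lambda_z\le H\sigma u_z.$$

In all three cases, (a) follows from (4) and $\Delta\tilde g=\Delta g$.

For (b), every nonzero weight lies in $[1/\mathsf p,\mathsf p]$, and each $L^w_z$ that we use is at most $\mathsf p\,u_z$. So $|c^w|\le\mathsf p\sqrt{u_z}\,\kappa^\pi(z')\sqrt{u_{z'}}$. Finally, (2) gives
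$$\kappa^\pi(z')^2u_{z'}\le SH^3\,\mathbb P^{M,\pi}(z_j=z')\,\kappa^\pi(z')u_{z'}\le11SH^3d.\qquad∎$$

### B.2 Proof of Prop. 3.5

Write $\Delta=P-M$.

**Step 1: linearization.** Fix $\pi\in\Pi$. Let $G_z(y)$ be the expected reward from step $j+1$ onward under $(M,\pi)$, starting from $z_j=z$ and $s_{j+1}=y$. Telescoping gives
$$J^P(\pi)-J^M(\pi)=\sum_{j<H}\mathbb E^{P,\pi}\big[(\Delta_{j,a_j}G_{z_j})(s_j)\big].$$
By Lemma A.2(i) and (1), replacing $\mathbb E^{P,\pi}$ by $\mathbb E^{M,\pi}$ costs at most $SH^2\varepsilon\zeta$.

Given $z_j$, the next observation time is independent of $(s_j,s_{j+1})$. The resulting sum is therefore $\sum_j\mathbb E^{M,\pi}[b_{z_j}\Delta_{j,a_j}g^\pi_{j+1}]$, where $g^\pi$ is defined like $g$ for the current segment, but with terminal value $V_{h'}^{M,\pi}$.

The plan $\pi$ is optimal for some kernel in $\mathcal C$. Both parts of Lemma A.1 then give $\sqrt{q_{j+1}(y)}\,|g_{j+1}-g_{j+1}^\pi|(y)\le2S^2H^2\zeta$. With Lemma A.2(ii),
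$$\Big|J^P(\pi)-J^M(\pi)-\mathbb E^{M,\pi}\sum_\gamma\theta(\gamma)\Big|\le\mathsf p\,\varepsilon\zeta.\tag{5}$$

**Step 2: bias.** Fix $\gamma$ and put $U_\gamma=\sum_{j\in\gamma}u_{\gamma_j}$. Given the observed past, $\xi_{j+1}$ has mean $\bar b^P_{z_j}-\bar b_{z_j}$. The two terms of $Y_\gamma$ containing $f_j$ therefore have means
$$\mathbb E^{P,\mu}\big[(b^P_{z_j}P_j^\gamma-b_{z_j}M_j^\gamma)f_j(z_j)\big]\quad\text{and}\quad-\mathbb E^{P,\mu}\big[(b^P_{z_j}-b_{z_j})M_j^\gamma f_j(z_j)\big].$$
For the second, we used that $z_j=z_j^\circ$ with conditional probability $1-\lambda_j$, and that $b_{z_j}^P=b_{z_j}$ otherwise. Adding the two gives
$$\mathbb EY_\gamma=\sum_j\mathbb E^{P,\mu}\big[(\Delta_j^\gamma f_j(z_j))(s_j)\big].$$
Under $\mathbb E^{M,\mu}$, this sum equals $\theta(\gamma)$ by Prop. 3.4(a). Lemma A.2(i), (1) and Prop. 3.4(b) then yield
$$|\mathbb EY_\gamma-\theta(\gamma)|\le\mathsf p\,\varepsilon\zeta\sqrt{U_\gamma}.$$

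**Step 3: variance.** Split $Y_\gamma$ into a martingale and the sum of its conditional means. We have $\|F_j\|_\infty\le\mathsf p\sqrt{U_\gamma}$. By Lemma A.2(iv), the sum of conditional means has second moment at most $\mathsf p\,\varepsilon U_\gamma$. The laws of $(z_j,s_{j+1})$ under $P$ and $M$ are $S\varepsilon$-close in $\ell_1$, so
$$\mathbb E^{P,\mu}(\xi_{j+1}F_j)^2\le\lambda^{-1}\mathbb E^{M,\mu}\operatorname{Var}_{\bar b_{z_j}}(F_j)+\mathsf p\,\varepsilon U_\gamma.$$

Let $v_j=\mathbb E^{M,\mu}\operatorname{Var}_{\bar b_{z_j}}(f_j(z_j))$ and $v_\gamma=\sum_jv_j$. The law of total variance gives $\operatorname{Var}_b(Mf)\le\operatorname{Var}_{bM}(f)$. Since $z_{j+1}=z^\circ_{j+1}$ with conditional probability $1-\lambda_{j+1}$, it follows that $\mathbb E^{M,\mu}\operatorname{Var}_{\bar b_{z_j}}(F_j)\le2v_j+2v_{j+1}$. Hence
$$\operatorname{Var}(Y_\gamma)\le8v_\gamma/\lambda+\mathsf p\,\varepsilon U_\gamma,\qquad |Y_\gamma|\le\mathsf p\sqrt{U_\gamma}.$$

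There are at most $SHA^\ell$ segments of length $\ell$. Apply Bernstein's inequality to each, with failure probability $e^{-C\ell\iota}$. Since $\varepsilon=\mathsf p/\sqrt N$, with high probability every $\gamma$ satisfies
$$|\hat\theta(\gamma)-\theta(\gamma)|\le C\sqrt{\frac{\iota\,\ell_\gamma v_\gamma}{\lambda N}}+\mathsf p\sqrt{U_\gamma}\big(N^{-3/4}+\zeta N^{-1/2}\big).\tag{6}$$

**Step 4: total variance and segment lengths.** All remaining expectations are under $(M,\pi)$. Let $\sigma_\gamma^2=H+\max_{j\in\gamma}\operatorname{Var}_{\bar b_{\gamma_j}}(g_{j+1})$, where an empty maximum is zero. Note that $\sigma_\gamma^2\le2H^2$.

At each observation time, and at time $H+1$, let $Z\in[0,H]$ be the reward collected so far plus the current value of $V$. Since $V$ is optimal, $Z$ is a supermartingale. Let $X_\gamma$ be its increment over segment $\gamma$. The increment of $(H-Z)^2$ is $X_\gamma^2-2(H-Z)X_\gamma$, so $\mathbb E\sum_\gamma X_\gamma^2\le H^2$.

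Up to a constant, $g_{j+1}(s_{j+1})$ equals $\mathbb E[X_\gamma\mid\gamma,s_h,\dots,s_{j+1}]$ minus at most $\ell_\gamma$ rewards. Its variance is thus at most $2\mathbb E[X_\gamma^2\mid\gamma]+2\ell_\gamma^2$. Therefore
$$\mathbb E\sum_\gamma\sigma_\gamma^2\le5H^2,\qquad \mathbb E\sum_\gamma\ell_\gamma\sigma_\gamma^2\le CH^2\bar\ell\iota.\tag{7}$$
The second bound holds because no segment is longer than $\min\{H,\lceil2\iota/\lambda\rceil\}$, except with probability $1/H$.

Next, $\ell^2\mathbf 1\{\ell\ge3\}\le9\binom{\ell-1}2$, and $\binom{\ell-1}2$ counts the pairs of censored steps in a segment. So
$$\mathbb E\sum_\gamma\ell_\gamma^2\mathbf 1\{\ell_\gamma\ge3\}\le9\sum_{i<j\le H}\eta^{j-i+1}\le9\eta^2H\bar\ell.\tag{8}$$

**Step 5: summation.** Write $u_j=u_{z_j}$ and $\kappa_j=\kappa^\pi(z_j)$. The last case of Prop. 3.4(c) occurs only if $x_j=x_{j+1}=0$, which forces $\ell_\gamma\ge3$. Splitting $u_j=\kappa_ju_j+(1-\kappa_j)u_j$ gives
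$$\sqrt{\ell_\gamma v_\gamma}\le\sqrt{\ell_\gamma\sigma_\gamma^2\sum_{j\in\gamma}\kappa_ju_j}+\sqrt{H\ell_\gamma\sigma_\gamma\mathbf 1\{\ell_\gamma\ge3\}\sum_{j\in\gamma}(1-x_{j+1})\kappa_ju_j}+2H^{3/2}\sum_{j\in\gamma}\sqrt{(1-\kappa_j)u_j}.$$

By (2), $\mathbb E\sum_j(1-x_{j+1})\kappa_ju_j\le11\eta d$. The cells with $\kappa^\pi(z)<1$ number at most $SH^2$, and (2) gives $\sum\mathbb P(z)^2u_z\le11d/(SH^3)$ over them. Hence $\mathbb E\sum_j\sqrt{(1-\kappa_j)u_j}\le\sqrt{11d/H}$.

Cauchy–Schwarz with (2), (7) and (8) now gives
$$\mathbb E\sum_\gamma\sqrt{\ell_\gamma v_\gamma}\le CH\sqrt d\,\Big(\sqrt{\bar\ell\iota}+\eta\,(H\bar\ell)^{1/4}\Big),\qquad \mathbb E\sum_\gamma\sqrt{U_\gamma}\le\mathsf p.$$
Considering $\lambda\ge1/2$ and $\lambda<1/2$ separately shows that $d\bar\ell/\lambda\le4d_{\mathrm{eff}}$. Substituting into (6) and adding (5) proves the claim. ∎

### B.3 Proof of Thm. 3.1

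The failure events contribute at most $CH$ to the expected regret. Outside them, a plan optimal for $P$ belongs to the initial $\Pi$ and is never removed. Every plan that survives the phase of size $N$ is then $4\,\mathrm{err}_N$-optimal, and the next phase lasts at most $4N$ episodes.

The pilot and the first phase cost at most $\mathsf p/\zeta^2$. Summing over the geometric sequence of completed phases gives
$$\mathbb E[R(K)]\le C\iota H\sqrt{d_{\mathrm{eff}}K}+\mathsf p\big(\zeta^{-2}+K^{1/4}+\zeta\sqrt K\big).$$
The choice $\zeta=K^{-1/6}$ concludes the proof. ∎

## C Proof of Sec. 4 – Lower Bound

### C.1 Light Censorship

If $\eta<H^{-1/4}$, then $\lambda>1/2$ and $d_{\mathrm{eff}}\le Cd$. We use the construction of [7]. The agent waits for up to $H/4$ steps, moves deterministically to one of $\lfloor S/4\rfloor$ leaves of a tree, and takes an action. A single Bernoulli transition decides whether it earns $1$ in each of the last $\lfloor H/2\rfloor$ steps.

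The optimal policy needs no observations. Even with full observations, this is a Bernoulli bandit with $\Theta(d)$ arms and rewards scaled by $\lfloor H/2\rfloor$. The minimax regret with $N\ge2$ Bernoulli arms and $K\ge N$ rounds is at least $c\sqrt{NK}$ [16]. This gives the bound $cH\sqrt{dK}$.

From now on, $\eta\ge H^{-1/4}$. The parameters of Sec. 4.2 satisfy
$$\delta\ge\frac1n,\qquad 1-\eta^L\le2\delta,\qquad n\eta^2\rho\nu\le\frac1{64},\qquad \rho\nu\ge\frac1{1024H}.\tag{9}$$
The last two follow from $n\delta\le1+\lambda H$ and $\delta\ge(1+\lambda H)/(4H)$. We also use the inequality
$$\sum_{i=0}^{k-1}(1-t)^i\ge\frac1{t+1/k}\quad\text{for }t\in[0,1],\tag{10}$$
which follows from $(1-t)^k\le1/(1+kt)$.

Include the algorithm's random seed in the observed history. At the Hide step of stage $j$, let $m_j$ be the conditional probability of being alive. Let $p_j$ be the conditional probability of being sick given that the agent is alive.

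Let $a^\circ$ be the action that the agent will take at the Move step if that step is censored. Stage $j$ is *wrong* if $(i,w,a^\circ)\ne(i^\star,w^\star,a^\star)$. A *probe* occurs if the agent observes a state $(i,y,v)$ and pulls an arm. Let $\mathcal J=\{n/4+1,\dots,3n/4\}$.

Suppose the agent pulls arm $a$ without seeing the state, and write $p=p_j$. Given that it is alive, $y'$ has density $f_0-\epsilon_jt\psi$ with respect to the uniform law, where
$$f_0=\frac{\bar p}{\nu}\mathbf 1_D+\frac{1-\bar p}{1-\nu}\mathbf 1_{D^c},\qquad \bar p=(1-\rho)p+\rho\nu,\qquad t=\mathbf 1\{(i,a)=(i^\star,a^\star)\}(1-p)\,\omega,\tag{11}$$
and $\omega=\mathbb E[\chi_w\chi_{w^\star}\mid y\notin D]$. We have $\omega=1$ if $w=w^\star$, and $|\omega|\le\nu/(1-\nu)\le1/3$ otherwise. By Parseval's identity, $\sum_{w^\star}\omega^2=1/(1-\nu)\le2$.

### C.2 Statement and Proof of Lemma C.1

**Lemma C.1.** *In every instance, the optimal survival probability is at least $63/64$. The regret of any policy in one episode is at least*
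$$\frac{H'}{32}\sum_{j\in\mathcal J}\Big(\eta^2\epsilon_j\,\mathbb P(\text{healthy and wrong at }j)+\eta\rho\nu\,\mathbb P(\text{probe at }j)\Big).$$

*Proof.* Define the nondecreasing function
$$\varphi_j(p)=(1-\rho)\min\{p,\nu\}+\rho\nu-\epsilon_j(1-p)\in[0,\nu].$$
Starting from $F_{n+1}\equiv1$, define backward
$$\bar F_{j+1}(p)=\eta^{L-2}F_{j+1}(p)+(1-\eta^{L-2})\big[(1-p)F_{j+1}(0)+pF_{j+1}(1)\big],$$
$$G_j(p)=(1-\delta p)\,\bar F_{j+1}\Big(\frac{(1-\delta)p}{1-\delta p}\Big),\qquad F_j(p)=(1-\eta^2)G_j(0)+\eta^2G_j(\varphi_j(p)).$$
By induction, these functions are nonnegative, nonincreasing on $[0,1]$, and affine on $[0,\nu]$.

Put $U_j=F_j(0)$, and write $G_j(p)=U_{j+1}-\Gamma_jp$ on $[0,\nu]$, with $\Gamma_{n+1}=0$. Then $F_j=U_{j+1}-\eta^2\Gamma_j\varphi_j$, and
$$(1-\delta)(1-\rho)\eta^L\,\Gamma_{j+1}\le\Gamma_j-\delta U_{j+1}\le(1-\delta)\Gamma_{j+1}.$$
It follows that $\Gamma_j\le1$, and then that $U_j\ge1-n\eta^2\rho\nu\ge63/64$. The coefficient on the left is at least $1-4\delta$. So (10) gives $\Gamma_j\ge(\delta/2)/(4\delta+4/n)\ge1/16$ for $j\in\mathcal J$.

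Let $X_j=m_jF_j(p_j)$, so that $X_1=U_1$ and $\mathbb EX_{n+1}$ is the survival probability. A Read action with hit probability $p'$ yields expected value $G_j(p')$ for $X_{j+1}$, per unit of alive mass. Indeed, the new status is revealed before the next Hide action with probability $1-\eta^{L-2}$. We bound this value in each case.

- **The Move step is observed.** A correct guess yields the maximum, $U_{j+1}$. After a probe, the Read step is censored with probability $\eta$, and every $D'$ then has hit probability at least $\rho\nu/2$. So a probe yields at most $U_{j+1}-\eta\Gamma_j\rho\nu/2$.

- **An arm is pulled blindly and the Read step is observed.** The maximum $U_{j+1}$ is attained by some $D'\not\ni y'$.

- **An arm is pulled blindly and the Read step is censored.** By (11) and pairwise independence, the hit probability is
$$\bar p\,\mathbf 1\{D'=D\}+\nu\,\mathbf 1\{D'\ne D\}-\epsilon_jt\,\mathbf 1\{D'=D^\star\}.$$
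This is at least $\varphi_j(p)+\frac23\epsilon_j(1-p)\mathbf 1\{\text{wrong}\}$, a number in $[0,\nu]$. The hit probability $\varphi_j(p)$ is attained by the starred triple with $D'=D^\star$, taking $D=D^\star$ if and only if $p\le\nu$.

- **A guess is made blindly.** It succeeds with probability at most $1/(\nu|\mathcal Y|)\le H^{-2}$. Its value is below $U_{j+1}-\nu$, so the bound for a wrong arm applies to it as well.

Combining the cases,
$$\mathbb E[X_j-X_{j+1}]\ge\tfrac23\eta^2\Gamma_j\epsilon_j\,\mathbb P(\text{healthy and wrong at }j)+\tfrac12\eta\Gamma_j\rho\nu\,\mathbb P(\text{probe at }j).$$
The choices identified above make the left side zero at every stage. Hence the optimal survival probability is $U_1$, and the regret equals $H'\sum_j\mathbb E[X_j-X_{j+1}]$. ∎

### C.3 Statement and Proof of Lemma C.2

**Lemma C.2.** *Fix $j\in\mathcal J$ and the parameters of the other stages. Let $\mathbb P_0$ be the law of the $K$ episodes when $\epsilon_j=0$. Let $\mathbb P_\star$ be their law when $\epsilon_j=\epsilon$, and let $\operatorname{avg}$ denote the uniform average over $(i^\star,w^\star,a^\star,D^\star)$. Then*
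$$\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_\star)\le C\epsilon^2\Big(\frac{K\lambda\eta\log H}{\nu SA}+H\,\mathbb E_0[\text{number of probes at }j]\Big).$$

*Proof.* We use the chain rule, conditioning in each episode on all its observation bits. Up to and including the Move step of stage $j$, the two conditional laws agree. They agree again after any later state is revealed, and revealing additional states can only increase the divergence. Guesses contribute nothing.

The perturbed kernel is at least half the unperturbed one. Bounding KL by $\chi^2$, revealing the state after a blind pull therefore costs at most
$$2m_j\epsilon^2t^2\,\mathbb E_{\rm unif}[\psi^2/f_0].\tag{12}$$
Since $f_0\ge\rho$, the expectation is always at most $2/(\rho\nu)\le CH$. There are at least $SA/16$ starred triples, so $t^2$ averages to at most $C(1-p_j)/(SA)$. Three cases contribute.

- **A probe occurs.** Reveal $y'$. The computation behind (12) gives at most $CH\epsilon^2$.

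- **Move and Read are censored, and a later step is observed.** This has probability at most $\eta\lambda H$. Reveal the state after Read. Its law changes only if $D^\star=D'$, which holds for a fraction at most $H^{-2}$ of the hyperplanes. By (12) and data processing, the average contribution is at most $C\lambda\eta\epsilon^2/(SA)$.

- **Move is censored and Read is observed.** This has probability $\eta\lambda$. The case $D^\star=D$ again contributes at most $C\lambda\eta\epsilon^2/(SA)$. For $D^\star\ne D$, independence gives
$$\mathbb E_{\rm unif}[\psi^2/f_0]=\frac1{\nu(1-\nu)}\Big(\frac{\nu^2}{\bar p}+\frac{(1-\nu)^2}{1-\bar p}\Big).$$
Since $1-p_j\le2(1-\bar p)$, the average contribution is at most
$$\frac{C\lambda\eta\epsilon^2}{SA}\Big(\frac1\nu+\nu\,\mathbb E_0\frac{m_j}{\bar p}\Big).$$

It remains to show that $\nu\,\mathbb E_0[m_j/\bar p]\le C\log H/\nu$. Let $k\le j-1$ be the largest integer such that the $kL$ steps ending with the Hide step of stage $j$ are all censored. If a guess was made during these steps, then $m_j\le H^{-2}$, and $m_j/\bar p\le C$ by (9).

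Otherwise, let $\varphi(p)=(1-\rho)\min\{p,\nu\}+\rho\nu/2$, which is a lower bound on every $\varphi_i(p)$. In each stage $i=j-k,\dots,j-1$, the hit probability is at least $\varphi(p_i)$. Hence $p_{i+1}\ge(1-\delta)\varphi(p_i)$, and
$$\varphi(p_{i+1})\ge(1-2\delta)\varphi(p_i)+\rho\nu/2.$$
Since $\bar p\ge\varphi(p_j)$, (10) yields
$$\frac1{\bar p}\le\frac2{\rho\nu}\Big(2\delta+\frac1{k+1}\Big).$$
By (9), each value $k<j-1$ has probability at most $2\delta$. So $\mathbb E_0[1/(k+1)]\le2\delta(1+\log n)+1/j\le C\delta\log H$. The required bound follows from $\rho=\delta\nu$. ∎

### C.4 Proof of Thm. 4.1

By Sec. C.1, we may assume $\eta\ge H^{-1/4}$. We may also assume that the expected regret is at most $H^2\sqrt{SAK/\lambda}$ on every instance of Sec. 4.2, since otherwise the theorem holds. Take
$$\epsilon=c\sqrt{\frac{\nu SA}{\lambda\eta K\log H}}.$$
For $K\ge C(SAH/\lambda)^C$, this is at most $\rho\nu/2$.

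By Lemma C.1, the expected number of probes at any $j\in\mathcal J$ is at most $CH^2\sqrt{SAK/\lambda}/\eta$ in every instance. The probe term in Lemma C.2 is therefore at most a polynomial in $SAH/\lambda$ divided by $\sqrt K$. For small $c$ and $K$ as above, the average divergence is at most $1/8$.

Now let all amplitudes equal $\epsilon$, and draw the stage parameters independently and uniformly. Under $\mathbb P_0$, the triple chosen at stage $j$ is independent of the starred triple. They agree with probability at most $16/(SA)\le1/4$. By Pinsker's inequality, in the perturbed instance each stage $j\in\mathcal J$ is wrong in at least $K/2$ episodes on average. The expected number of wrong stages in $\mathcal J$, over all episodes, is thus at least $Kn/4$.

Few of these stages find the agent sick or dead. By Lemma C.1 and the assumed regret bound, the probability of dying, averaged over episodes, is at most $1/32$. Sickness requires a hit in the previous stage, and each hit kills with probability $\delta\ge1/n$. So the expected number of sick stages is at most $Kn/32$. The same bound holds for dead stages.

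The expected number of healthy and wrong stages in $\mathcal J$ is therefore at least $3Kn/16$. By Lemma C.1, some instance has
$$\mathbb E[R(K)]\ge cH\eta^2\epsilon Kn\ge\frac{c}{L\sqrt{\log H}}\cdot\frac{\eta H^2}{(1+\lambda H)^{1/4}}\sqrt{\frac{SAK}{\lambda}},$$
where we used $n\ge H/(4L)$ and $\nu\ge1/(16\eta\sqrt{1+\lambda H})$.

Finally, $H/(1+\lambda H)\ge\bar\ell/2$, and for $\eta\ge H^{-1/4}$ the second term of $d_{\mathrm{eff}}$ is at least the first. The right side is thus at least $cH\sqrt{d_{\mathrm{eff}}K}/(L\sqrt{\log H})$. ∎
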